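\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\he}{\hat{\eta}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Certification of particle filters: The law of the maximal error over exponentially long time horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Delta$ be the largest Kolmogorov distance, over the times $t\leq T$, between the filtering distribution of a state-space model on $\R^d$ and its estimate by a bootstrap particle filter (PF) with $N$ particles and multinomial resampling. The known bounds on $\Delta$ involve unknown constants, and so cannot certify a given run. We work under a stability condition which covers strongly mixing models, as well as non-compact and possibly unstable nonlinear models with Gaussian noises and bounded one-step residuals. We first prove that the law of $\sqrt N\Delta$ is asymptotically that of the maximum of an explicit Gaussian field, uniformly over $T\leq\exp(N^\alpha)$, for any $\alpha<1/3$. We show that this can fail for every $\alpha\in(1/3,1)$. We then prove that this law can be sampled from within the run itself. Attaching a fixed number of random signs to each particle yields a confidence band with asymptotically exact coverage, simultaneously for all $t\leq T$, on the same range of horizons. Finally, for super-polynomial horizons $T\leq \exp(N^{\alpha})$ with any $\alpha<1$, we find the exact first-order size of $\Delta$ and show that the half-width of the band, suitably tuned, estimates it consistently. For unbounded observations generated by the Gaussian-noise models, the first two results hold on horizons that are a small power of $N$.
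\end{abstract}

\section{Introduction}

\subsection{Context}

At each time $t$, a particle filter (PF) with $N$ particles returns a random approximation $\he_t^N$ of the filtering distribution $\he_t$ of a state-space model (SSM). A user who relies on it from time $1$ to time $T$ is exposed to the error
\begin{align*}
\Delta=\max_{1\leq t\leq T}\|\he_t^N-\he_t\|,
\end{align*}
where $\|\cdot\|$ is the Kolmogorov distance. \citet{gerber} argued that $\Delta$ is the quantity that matters in safety-critical applications. For a scalar linear Gaussian SSM with null observations, he proved that $\Delta$ does not remain small as $T\to\infty$ with $N$ fixed. He also proved that $\P(\Delta\geq\kappa)\leq q$ once $N$ is of order $\kappa^{-2}\log^2(1/\kappa)\log(T/q)$, and that the factor $\log(T/q)$ is necessary. Logarithmic bounds had been obtained under strong mixing assumptions by \citet{kunsch} and \citet[Corollary 14.5.7]{dm13}. The most general result we know is that of \citet{dmg}, who extend Gerber's upper bound to a large class of non-compact models.

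These results say how $N$ should scale. They do not say whether a given run is accurate, because they are inequalities whose constants depend on the stability of the model and are unknown in practice. Two questions are thus left open. What is the distribution of $\Delta$ when $T$ is much larger than $N$? Can it be learnt from the output of the filter, without knowing $\he_t$?

\subsection{Contributions of the paper}

We answer both questions for the bootstrap PF with multinomial resampling, under the stability condition of Section \ref{sub:model}. This condition holds for the model of \citet{gerber} when its initial law has no atom, and for nonlinear and multivariate versions of that model when the one-step residuals of the observations are bounded.

Our first contribution is Theorem \ref{thm:gauss}. For any $\alpha<1/3$ and all $T\leq\exp(N^\alpha)$, the distribution function of $\sqrt N\Delta$ is within $CN^{-c}$ of that of the maximum of an explicit Gaussian field. Proposition \ref{prop:sharp} shows that the exponent $1/3$ cannot be increased. By comparison, the classical central limit, Donsker and moderate deviation theorems for PFs \citep{dml,chopin,dgn} keep $T$ fixed, and the theorem of \citet{bdd} concerns the normalizing constant with $T$ proportional to $N$.

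Our second contribution is Theorem \ref{thm:band}. Each particle is given $R$ random signs, which are passed on to its offspring and are redrawn from time to time. The signs do not affect the filter and require no evaluation of the model. From them we compute $R$ statistics which, together with the unobservable $\Delta$, are asymptotically independent and identically distributed, on the same range of horizons. With $R=99$, for instance, the largest of these statistics is the half-width of an asymptotically exact $99\%$ band for the $T$ filtering distribution functions at once.

The idea of assessing the error from one run, by grouping the particles into families, is due to \citet{chanlai}. It was developed by \citet{leew}, and by \citet{olsson}, who trace the ancestry over a bounded lag. These works estimate the asymptotic variance at a given time. Our statistics can be viewed as a wild cluster bootstrap \citep{cgm} applied to such families, calibrated as a Monte Carlo rank test \citep{dwass}. We are not aware of an earlier band for PFs with asymptotically exact simultaneous coverage over a growing horizon.

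Our third contribution, Theorem \ref{thm:first}, covers super-polynomial horizons $T\leq\exp(N^\alpha)$ for any $\alpha<1$. It gives a deterministic equivalent of $\Delta$, including its constant, and shows that the half-width of the band is equivalent to $\Delta$ if the signs are redrawn often enough.

The main tool is a Gaussian comparison inequality, Lemma \ref{lem:key}. As in \citet{chatterjee} and \citet{cck13}, it compares expectations of a smoothed maximum; see \citet{bo} for martingales. Even for sums of $N$ independent vectors in $\R^p$, the general bound of \citet{cckk} requires $\log^5p=o(N)$. The threshold $\log^3p=o(N)$, which cannot be improved \citep{fk}, is essentially reached by \citet{cck23} under a non-degeneracy condition on the covariance matrix. Here the summands interact and the covariance is nearly singular. We proceed differently, by reading the smoothed maximum as a survival probability. The Lindeberg error made at time $s$ is then a small multiple of the probability of being killed shortly after $s$, and the sum of these probabilities has a bound that does not depend on $T$.

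\subsection{Notation and organization of the paper}

Inequalities between vectors are understood coordinatewise. For $a\in[-\infty,\infty]^d$ we let $f_a(x)=\ind\{x\leq a\}$, so that $\|\pi-\pi'\|=\sup_a|\pi(f_a)-\pi'(f_a)|$, where $\pi(f)=\int f\,\dd\pi$. For a kernel $M$ we write $Mf(x)=\int M(x,\dd z)f(z)$ and $(\pi M)(f)=\pi(Mf)$. The supremum norm of a function or of a vector is $\|\cdot\|_\infty$.

Section \ref{sec:model} describes the model and the algorithm, and Section \ref{sec:main} states the main results. These are proved in Section \ref{sec:proofs}. The proofs of Proposition \ref{prop:stab} and of the two comparison lemmas are deferred to Section \ref{sec:aux}.

\subsection{Reminder on Gaussian maxima}

Let $\Gamma$ be a centred Gaussian vector in $\R^p$ whose coordinates have variance at least $v^2>0$. Nazarov's inequality \citep{cck17} states that
\begin{align}\label{eq:naz}
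\P(\Gamma\leq r+w)-\P(\Gamma\leq r)\leq \frac{w}{v}\big(\sqrt{2\log p}+2\big),\qquad r\in\R^p,\ w>0.
\end{align}
Anderson's inequality implies that $\P(\|\Gamma+x\|_\infty\leq r)\leq\P(\|\Gamma\|_\infty\leq r)$ for every centred Gaussian vector $\Gamma$, every vector $x$ and every real $r$.

Next let $\G$ be a separable centred Gaussian process, with canonical metric $\rho$ and covering numbers $n(u)$. Dudley's entropy bound and the Borell--TIS inequality \citep[Chapters 1--2]{at} show that, with probability at least $1-e^{-x}$,
\begin{align}\label{eq:dudley}
\sup_{\rho(a,a')\leq w}|\G(a)-\G(a')|\leq C\int_0^w\sqrt{\log n(u)}\,\dd u+w\sqrt{2x},
\end{align}
where $C$ is a universal constant.

\section{Model and filtering algorithm\label{sec:model}}

\subsection{The model\label{sub:model}}

Let $(X_t)_{t\geq1}$ be a Markov chain on $\R^d$ with initial law $\eta_1$ and transition kernels $(M_t)_{t\geq2}$. The observations are held fixed, and the bounded function $G_t:\R^d\to(0,\infty)$ is proportional to the likelihood of the $t$-th one. The predictive and filtering distributions are defined by
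\begin{align*}
g_t=G_t/\eta_t(G_t),\qquad \he_t(f)=\eta_t(g_tf),\qquad \eta_{t+1}=\he_tM_{t+1}.
\end{align*}
For $s\leq t$ we use the normalized Feynman--Kac operators
\begin{align*}
Q_{s,t}f(x)=\E\Big[f(X_t)\prod_{r=s}^tg_r(X_r)\,\Big|\,X_s=x\Big],\qquad D_{s,t}f=Q_{s,t}\big(f-\he_t(f)\big).
\end{align*}
They satisfy $\eta_s(Q_{s,t}f)=\he_t(f)$ and $\eta_s(D_{s,t}f)=0$. Our assumption on the model is the following, where $\Lambda\geq2$.

\medskip
\noindent\textbf{Condition $\mathrm{S}(\Lambda,T)$.} For $t\leq T$, the one-dimensional marginals of $\he_t$ have no atom. For all $1\leq s\leq t\leq T$ and all measurable $f:\R^d\to[0,1]$,
\begin{align}\label{eq:S}
\|Q_{s,t}1\|_\infty\leq\Lambda,\qquad \|D_{s,t}f\|_\infty\leq\Lambda e^{-(t-s)/\Lambda}.
\end{align}

The next proposition gives a sufficient condition for \eqref{eq:S} with an explicit $\Lambda$. Stability results of this kind, in which the likelihood confines the state, are known \citep{kv,dfmp,dmg}. We include a proof because we need the value of $\Lambda$.

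\begin{proposition}\label{prop:stab}
Assume that $G_t\leq1$ and that $M_t(x,\dd z)=m_t(x,z)\nu(\dd z)$, with $\nu$ a $\sigma$-finite measure and $m_t\leq1$. Let $k_t(x,z)=m_t(x,z)G_t(z)$. Assume that there are constants $p,\varrho\in(0,1/2]$ and Borel sets $J_t\subseteq K_t$ such that
\begin{enumerate}
\item[(i)] $\eta_1(G_1\ind_{J_1})\geq p$, and $\int_{J_t}k_t(x,z)\nu(\dd z)\geq p$ for $x\in J_{t-1}$ and $2\leq t\leq T$;
\item[(ii)] $G_t\leq(p/2)^8$ outside $K_t$, for $1\leq t\leq T$;
\item[(iii)] $k_t\geq\varrho$ on $K_{t-1}\times K_t$, for $2\leq t\leq T$.
\end{enumerate}
Then \eqref{eq:S} holds with $\Lambda=64\,p^{-2}\varrho^{-4}$.
\end{proposition}

Taking $J_t=K_t=\R^d$ covers strongly mixing models with likelihoods bounded below. As a non-compact example, consider the SSM
\begin{align}\label{eq:ssm}
X_t=F(X_{t-1})+\sigma_X\zeta_t,\qquad Y_t=X_t+\sigma_Y\zeta'_t,
\end{align}
where $F$ is any Lipschitz map, $\sigma_X,\sigma_Y>0$, the noises are independent standard Gaussian vectors, and $\eta_1$ is a non-degenerate Gaussian distribution. Let $G_t(x)=\exp\{-|y_t-x|^2/(2\sigma_Y^2)\}$, and let $\Xi$ be the maximum of $|y_1|$ and of the one-step residuals $|y_t-F(y_{t-1})|$, $2\leq t\leq T$.

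If $J_t$ is the unit ball centred at $y_t$, then (i) holds with $\log(1/p)=O(1+\Xi^2)$. Hence (ii) holds for a ball $K_t$ with the same centre and radius $O(1+\Xi)$, and (iii) holds with $\log(1/\varrho)=O(1+\Xi^2)$. The model therefore satisfies $\mathrm S(\Lambda,T)$ with
\begin{align}\label{eq:Lambda}
\Lambda=\exp\{C_\star(1+\Xi^2)\},
\end{align}
where $C_\star$ depends neither on $T$ nor on the observations. The model of \citet{gerber} corresponds to $d=1$, $F$ linear and $\Xi=0$. In that case any $\eta_1$ without atoms is allowed, by enlarging $J_t$.

\subsection{The particle filter with signed particles}

Algorithm \ref{algo} is the bootstrap PF with multinomial resampling, in which each particle also carries a vector $\xi_t^n=(\xi_t^{n,1},\dots,\xi_t^{n,R})$ of signs. We call $t$ a \emph{refresh time} if $t=1$ or $t\equiv\Theta\pmod b$. At all other times the signs are inherited. We set
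\begin{align*}
\Delta^0=\Delta,\qquad\Delta^k=\max_{1\leq t\leq T}e_t^k\quad(1\leq k\leq R).
\end{align*}
Unlike $\Delta^0$, the statistics $\Delta^1,\dots,\Delta^R$ are observable, and they can be updated online.

\begin{algorithm}[t]
\caption{Particle filter with signed particles. The inputs are the integers $N$, $R$ and $b$. Lines involving $n$ are run independently for $n=1,\dots,N$.\label{algo}}
\begin{algorithmic}[1]
\State draw the phase $\Theta$ uniformly in $\{0,\dots,b-1\}$
\For{$t\geq1$}
\State if $t=1$, draw $X_1^n\sim\eta_1$
\State if $t\geq2$, draw $A_t^n$ with probabilities $(W_{t-1}^1,\dots,W_{t-1}^N)$, then $X_t^n\sim M_t(X_{t-1}^{A_t^n},\cdot)$
\State if $t$ is a refresh time, draw $\xi_t^n$ uniformly in $\{-1,1\}^R$; otherwise let $\xi_t^n=\xi_{t-1}^{A_t^n}$
\State let $W_t^n=G_t(X_t^n)/\sum_{m=1}^NG_t(X_t^m)$ and $\he_t^N=\sum_{m=1}^NW_t^m\delta_{X_t^m}$
\State let $e_t^k=\sup_a\big|\sum_{m=1}^NW_t^m\,\xi_t^{m,k}\{f_a(X_t^m)-\he_t^N(f_a)\}\big|$ for $k=1,\dots,R$
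\EndFor
\end{algorithmic}
\end{algorithm}

\section{Main results\label{sec:main}}

\subsection{The law of the maximal error}

Let $(B_s)_{s\geq1}$ be independent, with $B_s$ the centred Gaussian process on $L^2(\eta_s)$ such that $\E[B_s(\psi)B_s(\psi')]=\eta_s(\psi\psi')$. Taking separable versions, we define
\begin{align*}
\G_t(a)=\sum_{s=1}^tB_s(D_{s,t}f_a),\qquad \G_T^*=\max_{1\leq t\leq T}\sup_a|\G_t(a)|.
\end{align*}
For fixed $t$, the field $\G_t$ is the limit given by the classical central limit theorem.

\begin{theorem}\label{thm:gauss}
Let $\alpha\in(0,1/3)$. There are constants $c,C>0$, depending only on $(\alpha,d)$, such that if $T\leq\exp(N^\alpha)$ and $\mathrm S(\Lambda,T)$ holds with $\Lambda\leq N^c$, then
\begin{align*}
\sup_{r\in\R}\big|\P(\sqrt N\Delta\leq r)-\P(\G_T^*\leq r)\big|\leq CN^{-c}.
\end{align*}
\end{theorem}

The exponent $1/3$ is optimal.

\begin{proposition}\label{prop:sharp}
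There is a time-homogeneous model on $\R$, satisfying $\mathrm S(2,T)$ for all $T$, such that for every $\alpha\in(1/3,1)$ and $T=\lfloor\exp(N^\alpha)\rfloor$,
\begin{align*}
\lim_{N\to\infty}\sup_{r\in\R}\big|\P(\sqrt N\Delta\leq r)-\P(\G_T^*\leq r)\big|=1.
\end{align*}
\end{proposition}

\subsection{Simultaneous confidence bands from a single run}

The law of $\G_T^*$ depends on the exact filter, so Theorem \ref{thm:gauss} cannot be used directly. The signs remove this difficulty. Let $\Delta^{(1)}\leq\dots\leq\Delta^{(R)}$ be the ordered values of $\Delta^1,\dots,\Delta^R$.

\begin{theorem}\label{thm:band}
Let $R\geq1$, let $\alpha,\beta>0$ satisfy $3\alpha+2\beta<1$, and let $b=\lceil N^\beta\rceil$. There are constants $c,C>0$, depending only on $(\alpha,\beta,d,R)$, such that if $T\leq\exp(N^\alpha)$ and $\mathrm S(\Lambda,T)$ holds with $\Lambda\leq N^c$, then
\begin{align}\label{eq:joint}
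\sup_{r_0,\dots,r_R}\Big|\P\big(\sqrt N\Delta^k\leq r_k,\ 0\leq k\leq R\big)-\prod_{k=0}^R\P(\G_T^*\leq r_k)\Big|\leq CN^{-c}
\end{align}
and, for $j=1,\dots,R$,
\begin{align}\label{eq:cover}
\Big|\P\big(\|\he_t^N-\he_t\|\leq\Delta^{(j)}\text{ for all }t\leq T\big)-\frac{j}{R+1}\Big|\leq CN^{-c}.
\end{align}
\end{theorem}

Since $\Lambda$ may grow with $N$, the theorems also apply to unbounded observations.

\begin{corollary}\label{cor}
Consider the model \eqref{eq:ssm}, with $(\alpha,\beta,R,b)$ as in Theorem \ref{thm:band}.
\begin{enumerate}
\item[(i)] If $\sup_{t\geq2}|y_t-F(y_{t-1})|<\infty$ then, for $N$ large enough, \eqref{eq:joint} and \eqref{eq:cover} hold for every $T\leq\exp(N^\alpha)$.
\item[(ii)] Suppose that the observations are generated by \eqref{eq:ssm}. There is a $c'>0$ such that, for $N$ large enough and outside a set of observation sequences of probability $N^{-c'}$, \eqref{eq:joint} and \eqref{eq:cover} hold conditionally on the observations for every $T\leq N^{c'}$.
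\end{enumerate}
\end{corollary}

\subsubsection{Proof of Corollary \ref{cor}}

\begin{proof}
Part (i) follows from \eqref{eq:Lambda}. For (ii), we have $|Y_t-F(Y_{t-1})|\leq\sigma_X|\zeta_t|+\sigma_Y|\zeta_t'|+\mathrm{Lip}(F)\sigma_Y|\zeta'_{t-1}|$. A union bound over $t\leq N^{c'}$ gives $\Xi^2\leq C'(1+c'\log N)$ outside an event of probability $N^{-c'}$, with $C'$ depending only on the model. By \eqref{eq:Lambda}, we then have $\Lambda\leq N^c$ for $c'$ small enough and $N$ large enough.
\end{proof}

\subsubsection{Some remarks}

To see why the method works, regard a sign as an additional state variable which is independent of everything else. The exact filter gives the value zero to the function $\xi^k\{f_a-\he_t(f_a)\}$, so the PF estimate of this value is pure Monte Carlo error. The sign is constant between refresh times and has square one, so this error has nearly the covariance of the true error. It is uncorrelated with the true error because the sign is centred.

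When $d=1$, computing the $e_t^k$'s takes one sort and $O(RN)$ further operations per time step. When $d$ is large, one may restrict all the suprema to the points $a$ having at most one coordinate different from $+\infty$. This gives bands for the $d$ marginals at the cost of $d$ sorts, and the proofs are unchanged.

The algorithm does not use $\Lambda$, $c$ or $C$. The guarantee is nevertheless asymptotic, and we have not tried to optimize $c$. The horizon $T$ is deterministic, and the half-width $\Delta^{(j)}$ is available at time $T$. The band measures the Monte Carlo error only, and not the adequacy of the model.

\subsection{Longer time horizons}

Beyond the exponent $1/3$ the Gaussian approximation can fail at the scale of the fluctuations of $\Delta$, but it remains correct to first order. Let $\sigma_t^2=\sup_a\Var\G_t(a)$ and, for $T\geq2$, let $r_T>0$ be the solution of
\begin{align}\label{eq:rT}
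\sum_{t=1}^T\exp\{-r_T^2/(2\sigma_t^2)\}=1.
\end{align}

\begin{theorem}\label{thm:first}
Fix $\Lambda\geq 2$, $R\geq1$ and $\alpha,\beta>0$ with $\alpha+2\beta<1$, and let $b=\lceil N^\beta\rceil$. Let $T=T_N\leq\exp(N^\alpha)$ be such that $\log T/\log N\to\infty$, and assume $\mathrm S(\Lambda,T)$. Then, as $N\to\infty$,
\begin{align*}
\sqrt N\Delta^k/r_T\longrightarrow1\quad\text{in probability, for each }k\in\{0,\dots,R\}.
\end{align*}
\end{theorem}

\subsubsection{Some remarks}

If $\sigma_t\to\sigma$ then $r_T^2\sim2\sigma^2\log T$. In the regime of Theorem \ref{thm:first}, the number of particles needed for a maximal error $\kappa$ is then $(2\sigma^2+o(1))\kappa^{-2}\log T$. In the same regime, the band of Theorem \ref{thm:band} has coverage tending to one once it is widened by any fixed factor larger than one. Theorem \ref{thm:first} cannot be extended to $\alpha>1$, since there $r_T/\sqrt N$ may diverge while $\Delta\leq1$.

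\section{Proof of Theorems \ref{thm:gauss}--\ref{thm:first} and of Proposition \ref{prop:sharp}\label{sec:proofs}}

\subsection{Preliminary result: A Gaussian comparison inequality for long horizons}

For a finite set $I$ and $\lambda>0$, let $\mathcal U_\lambda$ be the set of $\mathcal C^3$ functions $u:\R^I\to[0,1]$ such that
\begin{align*}
\sum_{i_1,\dots,i_k\in I}|\partial_{i_1}\cdots\partial_{i_k}u|\leq k!\,\lambda^k\,u,\qquad k=1,2,3.
\end{align*}
This set is invariant under translations of the argument. We say that two laws $P$ and $P'$ on $\R^I$ are \emph{$(\lambda,\delta)$-close} if $e^{-\delta}P'(u)\leq P(u)\leq e^{\delta}P'(u)$ for all $u\in\mathcal U_\lambda$.

\begin{lemma}\label{lem:key}
Let $I$ be the disjoint union of non-empty sets $I_1,\dots,I_T$, each of size at most $m$, and let $I_t=\emptyset$ for $t>T$. Let $(S_s)_{s=1}^T$ be random vectors in $\R^I$ adapted to a filtration $(\F_s)_{s\geq0}$, and let $(\Gamma_s)_{s=1}^T$ be independent centred Gaussian vectors. Assume that, for each $s$,
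\begin{enumerate}
\item[(i)] $S_s$ and $\Gamma_s$ vanish outside $I_s\cup\dots\cup I_{s+L}$;
\item[(ii)] almost surely, the law of $S_s$ given $\F_{s-1}$ and the law of $\Gamma_s$ are $(\lambda,\delta)$-close;
\item[(iii)] $\Var\Gamma_s(i)\geq v^2$ for all $i\in I_s$.
\end{enumerate}
Assume also that $10(L+1)\delta\leq1$ and $\lambda v\geq12\sqrt{\log(2T)}$. Then $S=\sum_sS_s$ and $\Gamma=\sum_s\Gamma_s$ satisfy, for all $n\geq1$ and $r\in\R^I$,
\begin{align*}
|\P(S\leq r)-\P(\Gamma\leq r)|\leq3(L+1)\delta+\frac{13}{n}+\frac{\log(n^2m)}{\lambda v}\big(\sqrt{2\log(mT)}+2\big).
\end{align*}
\end{lemma}

Assumption (ii) will be checked with the following result.

\begin{lemma}\label{lem:lind}
Let $Z^1,\dots,Z^N$ be i.i.d.\ centred vectors in $\R^p$, $p\geq2$, with $\|Z^1\|_\infty\leq K$. Let $\Gamma$ be a centred Gaussian vector whose coordinates have variance at most $K^2$, and whose covariance matrix differs from that of $Z^1$ by at most $\epsilon$ in each entry. There is a universal constant $C_0$ such that, if
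\begin{align*}
\delta:=C_0\big\{\lambda^2\epsilon+N^{-1/2}(\lambda K\sqrt{\log p})^3\big\}\leq1,
\end{align*}
then the laws of $N^{-1/2}\sum_nZ^n$ and of $\Gamma$ are $(\lambda,\delta)$-close.
\end{lemma}

Both lemmas are proved in Section \ref{sec:aux}.

\subsection{Preliminary result: Linearization of the particle system}

In the rest of Section \ref{sec:proofs} we assume that $\alpha+2\beta<1$, $T\leq\exp(N^\alpha)$, $b=\lceil N^\beta\rceil$, and that $\mathrm S(\Lambda,T)$ holds with $\Lambda\leq N^c$. We let
\begin{align*}
\ell=\log(NT),\qquad L=\lceil4\Lambda\log N\rceil,\qquad\varepsilon=b\sqrt{\ell/N}.
\end{align*}
The letter $C$ denotes constants depending only on $(\alpha,\beta,d,R)$, and $x\prec y$ means that $x\leq C(\Lambda\log N)^Cy$. We take $c$ small enough and, without loss of generality, $N$ large enough. Thus a bound $x\prec N^{-\gamma}$, with $\gamma>0$ depending only on $(\alpha,\beta)$, implies $x\leq N^{-\gamma/2}$. Note that $\varepsilon$ is at most a negative power of $N$, and that $\Lambda e^{-L/\Lambda}\leq N^{-3}$.

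Unless stated otherwise we work conditionally on $\Theta$. For $A\subseteq\{1,\dots,R\}$ let $\chi_A=\prod_{k\in A}\xi^k$. Let $\tau_A(t)$ be the last refresh time up to $t$ if $A\neq\emptyset$, let $\tau_\emptyset(t)=1$, and let
\begin{align*}
s_A(t)=\max\{\tau_A(t),\,t-L\}.
\end{align*}
We regard $\he_t^N$ and the unweighted empirical measure $\eta_t^N$ as measures on positions and signs. Given the $\sigma$-algebra $\F_{s-1}$ generated by the earlier generations, the pairs $(X_s^n,\xi_s^n)$ are i.i.d.\ with a law that we call $\mu_s$. We let
\begin{align*}
V_s=\sqrt N(\eta_s^N-\mu_s),\qquad z_s=\eta_s^N(g_s).
\end{align*}

\begin{lemma}\label{lem:lin}
For each $t\leq T$, let $\mathcal K_t$ be a deterministic set of at most $N^C$ measurable functions from $\R^d$ to $[-1,1]$. With probability at least $1-1/N$, the following bounds hold for all $t\leq T$, all $f\in\mathcal K_t\cup\{1\}$ and all $A$:
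\begin{align}
|\he_t^N(f)-\he_t(f)|&\prec\sqrt{\ell/N},\label{eq:l1}\\
|\he_t^N(\chi_Af)|&\prec\varepsilon\qquad\text{if }A\neq\emptyset,\label{eq:l2}\\
\Big|\sqrt N\,\he_t^N\big(\chi_A\{f-\he_t(f)\}\big)-\sum_{s=s_A(t)}^tV_s(\chi_AD_{s,t}f)\Big|&\prec\ell/\sqrt N,\label{eq:l3}\\
\he_t^N(f)&\prec\he_t(f)+\ell/N\qquad\text{if }f\geq0.\label{eq:l4}
\end{align}
\end{lemma}

\begin{proof}
We add to $\mathcal K_t$ the function $1$ and, for $t<T$, the function $\Lambda^{-1}M_{t+1}g_{t+1}$. Consider the functions $\psi=\chi_AQ_{s,t}f$ and $\psi=\chi_AD_{s,t}f$, where $f\in\mathcal K_t$ and $0\leq t-s\leq L+b$. There are at most $TN^C$ of them, and they are bounded by $2\Lambda$. By Bernstein's inequality given $\F_{s-1}$ and a union bound, with probability at least $1-1/N$ they all satisfy
\begin{align}\label{eq:bern}
|V_s(\psi)|\leq C\sqrt{\Lambda\ell\,\mu_s(|\psi|)}+C\Lambda\ell/\sqrt N\leq C\Lambda\sqrt\ell.
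\end{align}
We work on this event.

For $s<t$ we have $Q_{s,t}f=g_sM_{s+1}Q_{s+1,t}f$. Hence
\begin{align}\label{eq:step}
\mu_{s+1}(\chi_AQ_{s+1,t}f)=\frac{\eta_s^N(\chi_AQ_{s,t}f)}{z_s}\quad\text{for }\tau_A(t)\leq s<t,\qquad \he_t^N(\chi_Af)=\frac{\eta_t^N(\chi_AQ_{t,t}f)}{z_t}.
\end{align}
Iterating, we obtain for any bounded $f$ and any $s_0\in\{\tau_A(t),\dots,t\}$ that
\begin{align}\label{eq:expand}
\he_t^N(\chi_Af)=\frac{\mu_{s_0}(\chi_AQ_{s_0,t}f)}{z_{s_0}\cdots z_t}+\frac1{\sqrt N}\sum_{s=s_0}^t\frac{V_s(\chi_AQ_{s,t}f)}{z_s\cdots z_t}.
\end{align}
We mostly use \eqref{eq:expand} with $f-\he_t(f)$ in place of $f$ and with $s_0=s_A(t)$. The first numerator is then $\mu_{s_0}(\chi_AD_{s_0,t}f)$. If $s_0=\tau_A(t)$ it vanishes, because the signs are fresh when $A\neq\emptyset$ and because $\eta_1(D_{1,t}f)=0$ when $A=\emptyset$. Otherwise $s_0=t-L$, and its absolute value is at most $2N^{-3}$ by \eqref{eq:S}.

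We now show by induction that $|z_s-1|\leq1/\{10(L+b+1)\}$ for all $s\leq T$. For $s=1$ this follows from $z_1-1=N^{-1/2}V_1(g_1)$ and \eqref{eq:bern}. Suppose that it holds for $s\leq t$. Then any product of at most $L+b+1$ of these numbers lies in $[1/2,2]$, and \eqref{eq:bern} and \eqref{eq:expand} give $|\he_t^N(f)-\he_t(f)|\leq CL\Lambda\sqrt{\ell/N}$ for $f\in\mathcal K_t$. If $t<T$ it follows that
\begin{align*}
|z_{t+1}-1|\leq N^{-1/2}|V_{t+1}(g_{t+1})|+|(\he_t^N-\he_t)(M_{t+1}g_{t+1})|\leq CL\Lambda^2\sqrt{\ell/N}.
\end{align*}
The product of the right-hand side and $L+b+1$ is $\prec\varepsilon$, which closes the induction. We have also proved \eqref{eq:l1}, and that $|z_s-1|\prec\sqrt{\ell/N}$ for all $s$.

Consequently $|(z_s\cdots z_t)^{-1}-1|\prec\sqrt{\ell/N}$ for $t-s\leq L$, and \eqref{eq:l3} follows from \eqref{eq:bern} and \eqref{eq:expand}. For \eqref{eq:l2} we apply \eqref{eq:expand} to $f$ itself, with $s_0=\tau_A(t)$. The first term vanishes and the sum has at most $b$ terms.

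Finally, let $f\geq0$ and $\psi=Q_{s,t}f$. The first inequality in \eqref{eq:bern} gives
\begin{align*}
\eta_s^N(\psi)\leq(1+1/L)\mu_s(\psi)+CL\Lambda\ell/N.
\end{align*}
We iterate this bound and \eqref{eq:step} over the at most $L+1$ times from $s_0=s_\emptyset(t)$ to $t$. Since $Q_{s_0,t}f=\he_t(f)Q_{s_0,t}1+D_{s_0,t}f$, the initial value $\mu_{s_0}(Q_{s_0,t}f)$ is at most $\Lambda\he_t(f)+N^{-3}$. This proves \eqref{eq:l4}.
\end{proof}

\subsection{Preliminary result: Reduction to finite arrays}

Let $\mathcal A_t\subset[-\infty,\infty]^d$ be the product grid formed by quantiles of order $j/(2N)$, $0\leq j\leq2N$, of the marginals of $\he_t$, the extreme ones being $\pm\infty$. For every $a$ there are $a^-,a^+\in\mathcal A_t$ such that
\begin{align}\label{eq:bracket}
a^-\leq a\leq a^+,\qquad\he_t(f_{a^+}-f_{a^-})\leq d/N.
\end{align}
Let $I$ be the set of indices $i=(t,k,a,\pm)$ with $t\leq T$, $0\leq k\leq R$ and $a\in\mathcal A_t$. We write $I_t$ and $I^k$ for the subsets with a given $t$ and a given $k$, so that $|I_t|\leq m:=2(R+1)(2N+1)^d$. We also write $\xi^0=1$, $s^0(t)=s_\emptyset(t)$, and $s^k(t)=s_{\{k\}}(t)$ for $k\geq1$.

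Let $(B_s^k)_{s\geq1}$, $1\leq k\leq R$, be independent copies of $(B_s^0)_{s\geq1}:=(B_s)_{s\geq1}$. For $i=(t,k,a,\pm)$ and $s^k(t)\leq s\leq t$ we let
\begin{align*}
\tilde S_s(i)=\pm V_s(\xi^kD_{s,t}f_a),\qquad\Gamma_s(i)=\pm B_s^k(D_{s,t}f_a),
\end{align*}
and for the other values of $s$ we set both to zero. We let $\Gamma=\sum_s\Gamma_s$.

We need two variance bounds. We have $\eta_s(|D_{s,t}f|)\leq\he_t(|f-\he_t(f)|)$, with equality when $s=t$. Therefore \eqref{eq:S} and Jensen's inequality give, for $f$ with values in $[0,1]$,
\begin{align}\label{eq:var}
\sum_{s=1}^t\eta_s\big((D_{s,t}f)^2\big)\leq2\Lambda^2\,\he_t(|f-\he_t(f)|),\qquad\eta_t\big((D_{t,t}f)^2\big)\geq\he_t(|f-\he_t(f)|)^2.
\end{align}
Each $\mathcal A_t$ contains a point $a$ with $\he_t(f_a)=1/2$, which we call its \emph{median point}. The corresponding indices satisfy $\Var\Gamma_t(i)\geq1/4$. In particular $1/4\leq\sigma_t^2\leq\Lambda^2$.

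\begin{lemma}\label{lem:red}
After enlarging the filtration, there are adapted vectors $S_s$, vanishing outside $I_s\cup\dots\cup I_{s+L}$, with the following properties, where $S=\sum_sS_s$.
\begin{enumerate}
\item[(a)] Given $\F_{s-1}$, either $S_s$ has the law of $\Gamma_s$, or it is $N^{-1/2}$ times a sum of $N$ i.i.d.\ centred vectors bounded by $2\Lambda$, whose covariance matrix is entrywise within $\varepsilon'$ of that of $\Gamma_s$. Here $\varepsilon'\prec\varepsilon$ is deterministic.
\item[(b)] With probability at least $1-1/N$, we have $|\sqrt N\Delta^k-\max_{i\in I^k}S(i)|\prec\varepsilon\sqrt\ell$ for $0\leq k\leq R$.
\item[(c)] With probability at least $1-2/N$, we have $|\G_T^*-\max_{i\in I^0}\Gamma(i)|\prec\sqrt{\ell/N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal D_s$ consist of the functions $D_{s,t}f_a$, with $s\leq t\leq\min\{s+L,T\}$ and $a\in\mathcal A_t$, and of their pairwise products. We apply Lemma \ref{lem:lin} with $\mathcal K_t$ made of the functions $f_a$ and $f_a-f_{a'}$, for $a,a'\in\mathcal A_t$, and $\Lambda^{-2}M_{t+1}\psi$, for $\psi\in\mathcal D_{t+1}$. Let $\Omega_0$ be the resulting event.

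Let $\psi\in\mathcal D_s$. We have $\mu_1(\psi)=\eta_1(\psi)$, and $\mu_s(\chi_A\psi)=0$ when $A\neq\emptyset$ and $s$ is a refresh time. In all other cases $\mu_s(\chi_A\psi)=\he_{s-1}^N(\chi_AM_s\psi)$. Thus \eqref{eq:l1} and \eqref{eq:l2} give, on $\Omega_0$,
\begin{align*}
|\mu_s(\chi_A\psi)-\ind\{A=\emptyset\}\eta_s(\psi)|\prec\varepsilon.
\end{align*}
Recall that $\eta_s(D_{s,t}f_a)=0$, and note that $\xi^k\xi^{k'}=\chi_A$ with $A=\emptyset$ exactly when $k=k'$. Hence, on $\Omega_0$, the conditional covariance matrix of $\tilde S_s$ is entrywise within some deterministic $\varepsilon'\prec\varepsilon$ of that of $\Gamma_s$. We let $S_s=\tilde S_s$ on the $\F_{s-1}$-measurable event where this last bound holds, and we let $S_s$ be an independent copy of $\Gamma_s$ elsewhere. This gives (a), and $S_s=\tilde S_s$ for all $s$ on $\Omega_0$.

For (b), let $E_t^k(a)=\he_t^N(\xi^k\{f_a-\he_t(f_a)\})$. Then $\|\he_t^N-\he_t\|=\sup_a|E_t^0(a)|$ and, for $k\geq1$,
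\begin{align*}
e_t^k=\sup_a|E_t^k(a)-\he_t^N(\xi^k)E_t^0(a)|.
\end{align*}
On $\Omega_0$, \eqref{eq:bracket} and \eqref{eq:l4} give
\begin{align*}
|E_t^k(a)-E_t^k(a^-)|\leq(\he_t^N+\he_t)(f_{a^+}-f_{a^-})\prec\ell/N.
\end{align*}
With \eqref{eq:l1} and \eqref{eq:l2}, this shows that $|\he_t^N(\xi^k)E_t^0(a)|\prec\varepsilon\sqrt{\ell/N}$ for $k\geq1$ and all $a$. Part (b) now follows from \eqref{eq:l3}.

For (c), we apply \eqref{eq:var} to $(1+f_a-f_{a'})/2$. The canonical metric of $\G_t$ then satisfies $\rho(a,a')^2\leq8\Lambda^2\he_t(|f_a-f_{a'}|)$. Quantile grids show that its covering numbers are at most $(C+C\Lambda^2/u^2)^d$, and \eqref{eq:bracket} shows that $\rho(a,a^-)\prec N^{-1/2}$. By \eqref{eq:dudley} with $x=\ell$ and a union bound over $t$,
\begin{align*}
\max_{t\leq T}\sup_a|\G_t(a)-\G_t(a^-)|\prec\sqrt{\ell/N}
\end{align*}
with probability at least $1-1/N$. Lastly, for $a\in\mathcal A_t$, the Gaussian variable $\G_t(a)-\Gamma(t,0,a,+)$ has variance at most $N^{-3}$ by \eqref{eq:S}. Another union bound completes the proof.
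\end{proof}

We record one consequence of (a). A centred random variable $Z$ bounded by $K$ satisfies $|\log\E e^{\theta Z}-\theta^2\E Z^2/2|\leq C|\theta K|^3$ when $|\theta K|\leq1$. Let $\F_s$ be trivial for $s\leq0$. By successive conditioning, for $i\in I_t$ and $|\theta|\leq\sqrt N/(2\Lambda)$,
\begin{align}\label{eq:mgf}
\Big|\log\E\big[e^{\theta S(i)}\,\big|\,\F_{t-L-1}\big]-\frac{\theta^2}2\Var\Gamma(i)\Big|\prec\theta^2\varepsilon+\frac{|\theta|^3}{\sqrt N}\qquad\text{a.s.}
\end{align}

Finally, we call $t$ a \emph{boundary time} if $s^1(t)\neq s^0(t)$. This requires one of $t-L+1,\dots,t$ to be congruent to $\Theta$ modulo $b$. With respect to $\Theta$, each $t$ is therefore a boundary time with probability at most $L/b$.

\subsection{Proof of Theorems \ref{thm:gauss} and \ref{thm:band}}

\begin{proof}
The signs do not affect $\Delta$. Theorem \ref{thm:gauss} thus follows from \eqref{eq:joint} with $R=1$, $\beta=(1-3\alpha)/4$ and $r_1\to\infty$, and it suffices to prove Theorem \ref{thm:band}. We call a quantity \emph{small} if it is at most $CN^{-\gamma}$ for some $\gamma>0$ depending only on $(\alpha,\beta,d,R)$. Let
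\begin{align*}
v=N^{-(1-3\alpha-2\beta)/14},\qquad\text{so that}\qquad\varepsilon\ell=b\,\ell^{3/2}N^{-1/2}\leq Cv^7.
\end{align*}
We say that $i=(t,k,a,\pm)$ is \emph{regular} if $\Var\Gamma_t(i)\geq v^2$. This property depends only on $(t,a)$, and median points are regular. Let $\bar S^k$ and $\bar\Gamma^k$ be the maxima of $S(i)$ and $\Gamma(i)$ over the regular $i\in I^k$.

\medskip
\emph{Step 1: the regular coordinates.} Let $\lambda=\sqrt\ell/v^2$. Each $S_s$ has at most $(L+1)m\leq N^C$ non-zero coordinates. By Lemma \ref{lem:red}(a) and Lemma \ref{lem:lind}, the regular coordinates satisfy assumption (ii) of Lemma \ref{lem:key} with
\begin{align*}
\delta\prec\lambda^2\varepsilon+\lambda^3N^{-1/2}\prec v.
\end{align*}
The other assumptions of Lemma \ref{lem:key} hold for large $N$. Taking $n=N$, and using that the $\bar\Gamma^k$'s are independent given $\Theta$, we obtain
\begin{align}\label{eq:step1}
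\sup_{r_0,\dots,r_R}\Big|\P(\bar S^k\leq r_k,\ 0\leq k\leq R)-\prod_{k=0}^R\P(\bar\Gamma^k\leq r_k)\Big|\prec v.
\end{align}

\emph{Step 2: the other coordinates.} Let $r_*=v^{1/4}\sqrt\ell$. If $i$ is not regular then $\Var\Gamma(i)\leq2\Lambda^2v$ by \eqref{eq:var}. For $\theta=\sqrt{\ell/v}$, \eqref{eq:mgf} gives $\log\E e^{\theta S(i)}\prec\ell$, and the same bound holds for $\Gamma(i)$. Since $\theta r_*=v^{-1/4}\ell$, Chernoff's bound and a union bound show that, with probability at least $1-1/N$, all the non-regular coordinates of $S$ and $\Gamma$ are at most $r_*$.

On the other hand, using the median points and conditioning successively on the past, we get
\begin{align*}
\P(\bar\Gamma^k\leq r_*)\leq\P(|Z|\leq2r_*)^T,\qquad Z\sim\mathcal N(0,1).
\end{align*}
If $\ell\leq v^{-1/4}$, the right-hand side is at most $2v^{1/8}$. Otherwise, for large $N$, we have $T\geq e^{\ell/2}$ and $\P(|Z|>2r_*)\geq e^{-\ell/4}$, so it is at most $\exp(-e^{\ell/4})$. Hence $\P(\bar\Gamma^k\leq r_*)$ is small, and so is $\P(\bar S^k\leq r_*)$ by \eqref{eq:step1}.

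Outside an event of small probability, the maxima in Lemma \ref{lem:red}(b)--(c) are therefore attained at regular indices, and
\begin{align*}
|\sqrt N\Delta^k-\bar S^k|\prec\varepsilon\sqrt\ell,\qquad|\G_T^*-\bar\Gamma^0|\prec\varepsilon\sqrt\ell.
\end{align*}
By \eqref{eq:naz}, a shift of this size changes the distribution function of $\bar\Gamma^k$ by $\prec\varepsilon\ell/v$, which is small.

Let $\Psi$ be the distribution function of $\bar\Gamma^0$. It is continuous and does not depend on $\Theta$. Let $\Psi_\Theta$ be that of $\bar\Gamma^1$ given $\Theta$. We have shown that
\begin{align}\label{eq:step2}
|\P(\G_T^*\leq r)-\Psi(r)|\quad\text{and}\quad\Big|\P\big(\sqrt N\Delta^k\leq r_k,\ 0\leq k\leq R\,\big|\,\Theta\big)-\Psi(r_0)\prod_{k=1}^R\Psi_\Theta(r_k)\Big|
\end{align}
are small, uniformly in $r,r_0,\dots,r_R$ and $\Theta$.

\medskip
\emph{Step 3: averaging over the phase.} Fix $r$. Let $p_t$ be the probability that $\Gamma(i)>r$ for some regular $i\in I_t\cap I^0$. Let $P=\sum_tp_t$, and let $P_\Theta$ be the sum of $p_t$ over the boundary times. Then $\E P_\Theta\leq LP/b$.

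Let $q_\Theta$ be the probability that $\Gamma(i)\leq r$ for all the regular $i\in I^0$ whose time is not a boundary time. This probability is unchanged if $I^0$ is replaced by $I^1$. At a boundary time $t$, the coordinates in $I_t\cap I^0$ are distributed as those in $I_t\cap I^1$ plus an independent Gaussian vector. By Anderson's inequality, the probability of an exceedance by a regular index of $I_t\cap I^1$ is at most $p_t$. Consequently
\begin{align*}
\Psi(r),\ \Psi_\Theta(r)\in[q_\Theta-P_\Theta,\ q_\Theta].
\end{align*}
If $P\leq\sqrt b$, this gives $\E|\Psi_\Theta(r)-\Psi(r)|\leq L/\sqrt b$.

Suppose now that $P>\sqrt b$. With probability at least $1-2L/b$ we have $P_\Theta\leq P/2$. In that case, the non-boundary times of some residue class modulo $L+1$ satisfy $\sum p_t\geq P/(2L+2)$. The coordinates of $\Gamma$ at distinct times of this class are independent, so that
\begin{align*}
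q_\Theta\leq e^{-P/(2L+2)}\leq(2L+2)/\sqrt b.
\end{align*}
In both cases $\E|\Psi_\Theta(r)-\Psi(r)|\prec b^{-1/2}$. With \eqref{eq:step2}, this shows that the unconditional joint distribution function of $(\sqrt N\Delta^k)_{k=0}^R$ is uniformly within a small number $\epsilon_N$ of $\prod_k\Psi(r_k)$. It also proves \eqref{eq:joint}.

\medskip
\emph{Step 4: coverage.} Divide $\R$ into $n$ intervals of $\Psi$-probability $1/n$, and let $U_k$ be the index of the interval containing $\sqrt N\Delta^k$. By Step 3, the law of $(U_0,\dots,U_R)$ is within $(2n)^{R+1}\epsilon_N$ of the uniform law in total variation. Under the uniform law a tie has probability at most $(R+1)^2/n$ and, given that there is no tie, the rank of $U_0$ is uniform on $\{1,\dots,R+1\}$. When there is no tie, $\Delta\leq\Delta^{(j)}$ if and only if this rank is at most $j$. Taking for $n$ the integer part of a small enough power of $N$ proves \eqref{eq:cover}.
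\end{proof}

\subsection{Proof of Theorem \ref{thm:first}}

\begin{proof}
Since $1/4\leq\sigma_t^2\leq\Lambda^2$, both $r_T^2$ and $\ell$ are of order $\log T$, while $\log m=o(\ell)$. By Lemma \ref{lem:red}(b), it suffices to show that $\max_{i\in I^k}S(i)/r_T\to1$ in probability. For $|\theta|=O(\sqrt\ell)$ the error in \eqref{eq:mgf} is $o(\ell)$, uniformly in $i$ and $\Theta$. Fix $x\in(0,1)$. Below, $c_x$ denotes positive constants depending only on $x$ and $\Lambda$.

For $i\in I_t$ we have $\Var\Gamma(i)\leq\sigma_t^2$, so Chernoff's bound gives
\begin{align*}
\P\big(S(i)>(1+x)r_T\big)\leq\exp\Big\{-\frac{(1+x)^2r_T^2}{2\sigma_t^2}+o(\ell)\Big\}\leq e^{-c_x\ell}\exp\Big\{-\frac{r_T^2}{2\sigma_t^2}\Big\}.
\end{align*}
By \eqref{eq:rT}, the sum over $i$ is at most $me^{-c_x\ell}$, which tends to zero.

For the lower bound, let $t$ be a non-boundary time. By the variance estimates in the proof of Lemma \ref{lem:red}(c), some $i\in I_t\cap I^k$ has $\Var\Gamma(i)=\sigma_t^2-o(1)$, uniformly in $t$. Let $\theta=(1-x/2)r_T/\sigma_t^2$, and tilt the law of $S(i)$ given $\F_{t-L-1}$ by $e^{\theta S(i)}$. By \eqref{eq:mgf}, under the tilted law the logarithmic moment generating function of $S(i)-\theta\sigma_t^2$ at $\theta'=O(\sqrt\ell)$ is $\theta'^2\sigma_t^2/2+o(\ell)$. Hence $|S(i)-\theta\sigma_t^2|\leq xr_T/4$ with tilted probability at least $1/2$. Undoing the tilt,
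\begin{align*}
\P\big(S(i)>(1-x)r_T\,\big|\,\F_{t-L-1}\big)&\geq\exp\Big\{\frac{\theta^2\sigma_t^2}2-\theta\Big(1-\frac x4\Big)r_T-o(\ell)\Big\}\\
&=\exp\Big\{-\Big(1-\frac x2\Big)\frac{r_T^2}{2\sigma_t^2}-o(\ell)\Big\}\geq e^{c_x\ell}\exp\Big\{-\frac{r_T^2}{2\sigma_t^2}\Big\}.
\end{align*}
With probability at least $1-2L/b$ over $\Theta$, the non-boundary times carry at least half of the sum in \eqref{eq:rT}. Those in some residue class modulo $L+1$ then carry at least $1/(2L+2)$. Conditioning successively along this class gives
\begin{align*}
\P\Big(\max_{i\in I^k}S(i)\leq(1-x)r_T\Big)\leq\frac{2L}b+\exp\Big\{-\frac{e^{c_x\ell}}{2L+2}\Big\}\longrightarrow0.\qquad\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
Let $\eta_1=M_t(x,\cdot)=\mathcal U(0,1)$, and let $G_t=g$, with $g=3/2$ on $(-\infty,1/3]$ and $g=3/4$ elsewhere. Then $Q_{s,t}1=g$, and $D_{s,t}=0$ for $s<t$, so $\mathrm S(2,T)$ holds. The errors at different times are i.i.d.

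Write $h=\he_t(f_a)$. The variance of $\G_t(a)$ equals $\frac32h-\frac{15}8h^2$ if $h\leq1/2$, and $\frac34(1-h)-\frac38(1-h)^2$ otherwise. Its maximum is $\sigma^2=3/10$, attained at $h=2/5$, that is at $a=4/15$. Let $r_0=\sigma\sqrt{2\log T}$ and $r=r_0+\ell/(10\sqrt N)$. The quantity $r_0\ell/\sqrt N$ is of order $N^{(3\alpha-1)/2}$, which is a positive power of $N$. Hence
\begin{align*}
\P\Big(\max_{i\in I^0}\Gamma(i)>r_0+\frac{\ell}{20\sqrt N}\Big)\leq2(2N+1)\exp\Big\{-\frac{r_0\ell}{20\sigma^2\sqrt N}\Big\}\longrightarrow0,
\end{align*}
and Lemma \ref{lem:red}(c) gives $\P(\G_T^*\leq r)\to1$.

Now let $a=4/15$ and $u=r/\sqrt N$, which tends to zero. Let $X\sim\mathcal U(0,1)$ and $Y=g(X)\{2/5-f_a(X)\}$. The variable $Y$ takes the values $-0.9$, $0.6$ and $0.3$ with probabilities $4/15$, $1/15$ and $2/3$. Thus
\begin{align*}
\E Y=0,\qquad\E Y^2=0.3,\qquad\E Y^3=-0.162,\qquad\E[g(X)Y]=-0.15.
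\end{align*}
The event $\he_t(f_a)-\he_t^N(f_a)>u$ occurs exactly when a sum $\Sigma$ of $N$ independent copies of $Y-ug(X)$ is positive. Let $\theta_u>0$ minimize the cumulant generating function of $Y-ug(X)$, and let $-\mathcal I(u)$ be the minimum. A Taylor expansion gives
\begin{align*}
\mathcal I(u)=\frac{u^2}{2\sigma^2}+\Big(\frac{\E[g(X)Y]}{\sigma^4}-\frac{\E Y^3}{6\sigma^6}\Big)u^3+O(u^4)=\frac{u^2}{2\sigma^2}-\frac23u^3+O(u^4).
\end{align*}
Under the law tilted by $\theta_u$ the summands are centred and bounded, with variance bounded below. By the Berry--Esseen theorem, for a large enough constant $K$ the event $0<\Sigma\leq K$ has tilted probability at least $N^{-1/2}$. Since $\theta_u\to0$, we get $\P(\Sigma>0)\geq\frac12N^{-1/2}e^{-N\mathcal I(u)}$ for large $N$. Therefore
\begin{align*}
\log\{T\,\P(\Sigma>0)\}\geq\Big(\frac{4\sigma^2}3-\frac1{10\sigma^2}+o(1)\Big)\frac{r_0\ell}{\sqrt N}=\Big(\frac1{15}+o(1)\Big)\frac{r_0\ell}{\sqrt N}\longrightarrow\infty.
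\end{align*}
By independence over time, $\P(\sqrt N\Delta\leq r)\to0$.
\end{proof}

\section{Proof of Proposition \ref{prop:stab} and of Lemmas \ref{lem:key} and \ref{lem:lind}\label{sec:aux}}

\subsection{Proof of Proposition \ref{prop:stab}}

\begin{proof}
Fix $s\leq t\leq T$, and let $n=t-s$ and $\delta=(p/2)^8$. Define
\begin{align*}
Z_r=\E\prod_{j=1}^rG_j(X_j),\qquad u_r(x)=\E\Big[\prod_{j=r+1}^tG_j(X_j)\,\Big|\,X_r=x\Big],
\end{align*}
so that $Q_{s,t}1=(Z_{s-1}/Z_t)G_su_s$. For $1\leq r\leq t$ let $a_r=\E[\ind_{K_r}(X_r)\prod_{j\leq r}G_j(X_j)]$ and $b_r=\nu(\ind_{K_r}u_r)$, and let $a_0=b_{t+1}=1$. By (ii), $Z_r\leq a_r+\delta Z_{r-1}$ and, for $r<t$, $\|u_r\|_\infty\leq b_{r+1}+\delta\|u_{r+1}\|_\infty$. Iterating these two bounds gives
\begin{align*}
Z_{s-1}\|u_s\|_\infty\leq\sum_{r=0}^{s-1}\sum_{r'=s+1}^{t+1}\delta^{r'-r-2}a_rb_{r'}.
\end{align*}
Consider the paths that are in $K_r$ at time $r$, in $J_j$ at the times $r<j<r'$, and in $K_{r'}$ at time $r'$. The first constraint is dropped if $r=0$, and the last one if $r'=t+1$. By (i), $\nu(J_j)\geq p$ for $j\geq2$, and so (i) and (iii) give $Z_t\geq\varrho^2p^{r'-r-1}a_rb_{r'}$. Since $\delta/p\leq1/2$,
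\begin{align*}
Z_{s-1}\|u_s\|_\infty\leq\bar hZ_t,\qquad\bar h:=4/(p\varrho^2).
\end{align*}
Hence $\|Q_{s,t}1\|_\infty\leq\bar h$. As $u_s\geq p^n$ on $J_s$, we also have $Z_{s-1}/Z_t\leq\bar hp^{-n}$.

For the second bound we work with a pair of chains, as in \citet{kv} and \citet{dfmp}. Let $X$ and $X'$ be independent copies of the chain, started at time $s$ from $x$ and from $\eta_s$ respectively. Then
\begin{align*}
D_{s,t}f(x)=\E\big[\{f(X_t)-f(X_t')\}\,\Pi\,\Pi'\big],\qquad\Pi=\frac{Z_{s-1}}{Z_t}\prod_{r=s}^tG_r(X_r),
\end{align*}
with $\Pi'$ defined likewise from $X'$. We have $\E\Pi\leq\bar h$ and $\E\Pi'=1$.

The kernel $k_r(x,z)k_r(x',z')$ maps antisymmetric functions to antisymmetric functions. Its action on them is unchanged if we subtract $\varrho^2\ind\{x,x'\in K_{r-1};\,z,z'\in K_r\}$ from it. By (iii) and $k_r\leq1$, the resulting kernel is non-negative, and it is at most $1-\varrho^2$ times the original one where this indicator equals one. Backward induction therefore gives
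\begin{align*}
|D_{s,t}f(x)|\leq\E\big[(1-\varrho^2)^{n_*}\,\Pi\,\Pi'\big],
\end{align*}
where $n_*$ counts the $r\in\{s+1,\dots,t\}$ such that $X_{r-1},X'_{r-1}\in K_{r-1}$ and $X_r,X_r'\in K_r$.

If each chain is outside $K_r$ at fewer than $n/8$ of the times $r\in\{s+1,\dots,t\}$, then $n_*\geq n/2-1$. Otherwise $\Pi$ or $\Pi'$ is at most $\bar hp^{-n}\delta^{n/8}=\bar h2^{-n}$. Thus
\begin{align*}
\|D_{s,t}f\|_\infty\leq\bar h(1-\varrho^2)^{n/2-1}+2\bar h^22^{-n}\leq\Lambda e^{-n/\Lambda},\qquad\Lambda=4\bar h^2.\qquad\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

\begin{proof}
We may take the $\Gamma_s$'s independent of $\F_T$.

\medskip
\emph{Step 1: survival probabilities.} Fix $\theta>0$, and let
\begin{align*}
\psi_t(x)=\sum_{i\in I_t}e^{\lambda(x(i)-r(i))},\qquad\psi=\sum_{t=1}^T\psi_t.
\end{align*}
Let $\phi$ be any linear combination, with non-negative coefficients, of the functions $e^{\lambda x(i)}$. The sums of the absolute values of the partial derivatives of $1-e^{-\phi}$ of orders one, two and three are at most
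\begin{align*}
\lambda\phi e^{-\phi},\qquad\lambda^2(\phi+\phi^2)e^{-\phi},\qquad\lambda^3(\phi+3\phi^2+\phi^3)e^{-\phi}.
\end{align*}
Since $1-e^{-\phi}\geq(\phi+\phi^2/2+\phi^3/6)e^{-\phi}$, the function $1-e^{-\phi}$ belongs to $\mathcal U_\lambda$. In particular, so does $u_s=1-\exp(-\theta\sum_{t=s}^{s+L}\psi_t)$.

Let $H_s=S_1+\dots+S_s+\Gamma_{s+1}+\dots+\Gamma_T$, so that $H_0=\Gamma$ and $H_T=S$. Let
\begin{align*}
A_s=\exp\Big\{-\theta\sum_{t<s}\psi_t(S)\Big\},\qquad A'_s=\exp\Big\{-\theta\sum_{t>s+L}\psi_t(\Gamma)\Big\}.
\end{align*}
By (i), $A_s$ is $\F_{s-1}$-measurable, $A'_s$ is a function of $(\Gamma_j)_{j>s}$, and
\begin{align*}
e^{-\theta\psi(H)}=A_s\{1-u_s(H)\}A'_s\qquad\text{for both }H=H_{s-1}\text{ and }H=H_s.
\end{align*}
We condition on $\F_{s-1}$ and $(\Gamma_j)_{j>s}$, and apply (ii) to a translate of $u_s$. This gives
\begin{align*}
\big|\E e^{-\theta\psi(H_s)}-\E e^{-\theta\psi(H_{s-1})}\big|\leq(e^\delta-1)\,\E[A_su_s(H_s)].
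\end{align*}
In the same way, $\E[A_su_s(H_j)]\leq e^\delta\E[A_su_s(H_{j+1})]$ for $s\leq j<T$. By (i), $u_s(H_j)=u_s(S)$ for $j=\min\{s+L,T\}$. Hence
\begin{align*}
\E[A_su_s(H_s)]\leq e^{L\delta}\,\E[A_su_s(S)]=e^{L\delta}\,\E[A_s-A_{s+L+1}].
\end{align*}
The sequence $(A_s)$ is non-increasing with values in $[0,1]$, so $\sum_s(A_s-A_{s+L+1})\leq L+1$. Summing over $s$, we obtain
\begin{align}\label{eq:laplace}
\big|\E e^{-\theta\psi(S)}-\E e^{-\theta\psi(\Gamma)}\big|\leq(e^\delta-1)e^{L\delta}(L+1)\leq3(L+1)\delta.
\end{align}

\emph{Step 2: few coordinates lie just below the threshold.} We show that
\begin{align}\label{eq:freeze}
\E\big[\psi(S)\ind\{S\leq r\}\big]\leq12m.
\end{align}
Fix $i\in I_t$, and write $\E'$ and $\P'$ for conditioning on $\F_{t-1}$. Let $U=S(i)-r(i)$, and let $U'$ be obtained from $U$ by replacing $S_t(i)$ with $\Gamma_t(i)$. By (i) and (iii), given $\F_{t-1}$ we have $U'=x_0+\varsigma Z$, with $x_0$ fixed, $\varsigma\geq v$ and $Z\sim\mathcal N(0,1)$.

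Let $u(x)=1-\exp(-e^{\lambda x})$, $w=4/\lambda$ and $z_0=\sqrt{2\log(2T)}$. The assumption on $\lambda v$ implies that $wz_0/\varsigma+w^2/(2\varsigma^2)\leq\log2$. Moreover $\P(Z>z_0)\leq1/T$. A Gaussian change of mean therefore gives
\begin{align*}
\E'u(U'-w)=\E'\big[u(U')e^{-wZ/\varsigma-w^2/(2\varsigma^2)}\big]\geq\frac12\Big(\E'u(U')-\frac1T\Big).
\end{align*}
Using (ii) twice, with $\delta\leq1/10$, we deduce that $\E'u(U-w)\geq0.4\,\E'u(U)-1/(2T)$.

For $x\leq0$ we have $e^{\lambda x}\leq2u(x)$. Hence $u(x-w)\leq\ind\{x>0\}+2e^{-4}u(x)$ for every $x$, and so $\P'(U>0)\geq\frac14\E'u(U)-1/(2T)$. It follows that
\begin{align*}
\E'\big[e^{\lambda U}\ind\{U\leq0\}\big]\leq2\,\E'u(U)\leq8\,\P'(U>0)+4/T.
\end{align*}
Let $\tau$ be the first time $t$ at which $S(j)>r(j)$ for some $j\in I_t$, with $\tau=\infty$ if $S\leq r$. We multiply the last bound by the $\F_{t-1}$-measurable variable $\ind\{\tau\geq t\}$ and take expectations. This gives
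\begin{align*}
\E\big[e^{\lambda U}\ind\{S\leq r\}\big]\leq8\,\P(\tau=t)+4/T.
\end{align*}
Summing over $i\in I_t$ and over $t$ proves \eqref{eq:freeze}. The sequence $(\Gamma_s)$ satisfies the assumptions made on $(S_s)$, so \eqref{eq:freeze} also holds with $\Gamma$ in place of $S$.

\medskip
\emph{Step 3: conclusion.} Let $\theta=1/(nm)$ and $w_0=\lambda^{-1}\log(n^2m)$. For every $x\in\R^I$,
\begin{align*}
\ind\{x\leq r\}\{1-\theta\psi(x)\}\leq e^{-\theta\psi(x)}\leq\ind\{x\leq r+w_0\}+e^{-n}.
\end{align*}
With \eqref{eq:laplace} and \eqref{eq:freeze}, this gives
\begin{align*}
\P(S\leq r)\leq\P(\Gamma\leq r+w_0)+3(L+1)\delta+13/n.
\end{align*}
Exchanging the roles of $S$ and $\Gamma$, and replacing $r$ by $r-w_0$, gives
\begin{align*}
\P(\Gamma\leq r-w_0)\leq\P(S\leq r)+3(L+1)\delta+13/n.
\end{align*}
The lemma now follows from \eqref{eq:naz}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lind}}

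\begin{proof}
Let $u\in\mathcal U_\lambda$. The bound on the first derivatives gives $u(x+y)\leq e^{\lambda\|y\|_\infty}u(x)$. The remainder in the second-order Taylor expansion of $u(x+y)$ at $x$ is therefore at most $\lambda^3\|y\|_\infty^3e^{\lambda\|y\|_\infty}u(x)$.

Let $\Gamma^1,\dots,\Gamma^N$ be independent copies of $\Gamma$, independent of the $Z^n$'s, and let
\begin{align*}
a_n=\E\,u\Big(N^{-1/2}\Big\{\sum_{j\leq n}Z^j+\sum_{j>n}\Gamma^j\Big\}\Big),\qquad O_n=N^{-1/2}\Big\{\sum_{j<n}Z^j+\sum_{j>n}\Gamma^j\Big\}.
\end{align*}
Let $K'=K\sqrt{\log p}$. If $C_0\geq1$, then $\delta\leq1$ implies $\lambda K'\leq\sqrt N$. The variable $\|\Gamma\|_\infty/K'$ has sub-Gaussian tails with universal constants. Hence
\begin{align*}
\E\big[\|Y\|_\infty^3e^{\lambda\|Y\|_\infty/\sqrt N}\big]\leq CK'^3\qquad\text{for }Y=\Gamma\text{ and }Y=Z^1,
\end{align*}
where $C$ now denotes universal constants.

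We expand both $a_n$ and $a_{n-1}$ at $O_n$, which is independent of $(Z^n,\Gamma^n)$. The first-order terms vanish, and the second-order terms differ by at most $\lambda^2\epsilon N^{-1}\E u(O_n)$. Since $\E u(O_n)\leq e^{\lambda K/\sqrt N}a_n\leq Ca_n$, we obtain
\begin{align*}
|a_n-a_{n-1}|\leq\frac CN\Big\{\lambda^2\epsilon+\frac{(\lambda K')^3}{\sqrt N}\Big\}a_n\leq\frac{\delta}{2N}\,a_n
\end{align*}
for $C_0$ large enough. Thus $e^{-\delta/N}a_n\leq a_{n-1}\leq e^{\delta/N}a_n$ for each $n$, and so $e^{-\delta}a_N\leq a_0\leq e^\delta a_N$.
\end{proof}

\end{document}
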